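# A Short Proof of the Phillips–Rosen Sufficient Conditions for Linearly Constrained Separable Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Rosen gave two sufficient conditions for a point to minimize a separable concave function over a polytope. Both require a hyperrectangle containing the nonlinear variables of that point and of some global minimizer. The first concerns up to exponentially many linear programs. The second applies at a basic feasible solution and is read from one simplex tableau. Each is derived here in a few lines from the same inequality, which bounds the change in the objective from below by a single superadditive function. The numbers in the tableau test are the values of this function on the edge directions of the basis, so no sensitivity analysis is needed.

**Key words.** Global minimization, separable concave function, sufficient conditions, superadditivity.

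## 1. Introduction

This paper is concerned with certifying a solution of the problem

$$\operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\sum_{i=1}^{n}\varphi_i(x_i)+d^ty, \tag{GP}$$

in which every $\varphi_i$ is concave, $x\in\mathbf R^n$, $y\in\mathbf R^p$, and

$$\Omega=\{(x,y): A_1x+A_2y\le b,\ x\ge0,\ y\ge0\},\qquad b\in\mathbf R^m,$$

is a nonempty polytope. Let $(x^*,y^*)$ be a global minimizer and $\psi^*$ its value.

A branch and bound method may find a minimizer long before its lower bounds confirm the fact. For this reason Phillips and Rosen (1993) introduced two sufficient conditions, their Theorems 1 and 2. To prove the first, they construct up to $2^n$ affine functions which agree with $\psi$ at the candidate, and show that one of them underestimates $\psi$ at the minimizer. To prove the second, they minimize each reduced cost over a box of cost vectors, apply the simplex optimality criterion to every corner of the box, and then invoke the first theorem.

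Illés and Nagy (2003) obtained a similar criterion by sensitivity analysis of the linear relaxation, with proofs that they describe as simpler and constructive. (This account of their method is based on their abstract.) The underlying question, whether a point stays optimal throughout a box of cost vectors, is also studied in interval linear programming (Hladík 2012).

The proof given here works with one function $H$ in place of the family of linear programs. The change in $\psi$ is at least $H$, and each of the two conditions makes $H$ nonnegative on feasible displacements. The affine functions and their intercepts disappear, and interior and boundary coordinates are handled together. The tableau test is proved directly, without the box of costs, the auxiliary minimizations, the simplex optimality criterion, or the first theorem.

The ingredients are classical. Chords were used to underestimate separable concave functions by Falk and Soland (1969). The particular chords used below are those of Phillips and Rosen, and the proof of Theorem 1 is a condensed form of theirs; it is for Theorem 2 that the route changes. Examining a concave function along the edges of a cone goes back to Tuy (1964). Superadditivity is also a known source of optimality certificates in integer programming (Lee, Onn, and Weismantel 2007; Hemmecke, Köppe, Lee, and Weismantel 2009). No result from these papers is assumed.

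Section 2 contains both theorems and their complete proofs. The remaining sections record consequences: Section 3 states the test as a procedure, Section 4 gives a bound that remains available when the test fails, and Section 5 reworks the example of Phillips and Rosen, with one correction.

## 2. Sufficient Conditions

Append slack variables $s$, and write $v=(x,y,s)$, $A=[A_1:A_2:I]$, and $\psi(v)=\psi(x,y)$. Then $\Omega$ is identified with $\{v:Av=b,\ v\ge0\}$. Let

$$R=\{x:\beta_{i1}\le x_i\le\beta_{i2},\ i=1,\dots,n\},$$

where $\beta_{i1}<\beta_{i2}$ and $\varphi_i$ is concave on $[\beta_{i1},\beta_{i2}]$. Fix a candidate $v'\in\Omega$ with $x'\in R$. Phillips and Rosen take it from a linear relaxation, but its origin plays no part here.

For $i\le n$, let $c_{i1}$ and $c_{i2}$ be the slopes of the chords of $\varphi_i$ from $x_i'$ to $\beta_{i1}$ and to $\beta_{i2}$, respectively. If $x_i'$ is an endpoint there is only one chord, and both symbols denote its slope. For $i>n$, both denote the coefficient of $v_i$ in $\psi$, which is an entry of $d$ or zero. By concavity, $c_{i1}\ge c_{i2}$. Define

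$$H(u)=\sum_i\min\{c_{i1}u_i,\ c_{i2}u_i\}.$$

Both theorems rest on the inequality

$$\psi(v)-\psi(v')\ \ge\ H(v-v')\qquad\text{whenever }x\in R. \tag{1}$$

To verify it, write $x_i=x_i'+\theta(\beta-x_i')$, where $0\le\theta\le1$ and $\beta\ne x_i'$ is an endpoint of the $i$th interval. Concavity gives

$$\varphi_i(x_i)-\varphi_i(x_i')\ \ge\ \theta\,(\varphi_i(\beta)-\varphi_i(x_i'))\ =\ c\,(x_i-x_i'),$$

where $c$ is $c_{i1}$ or $c_{i2}$. Summing over $i$ and adding the linear terms yields (1).

Call $z$ a *cost row* if $z_i\in\{c_{i1},c_{i2}\}$ for every $i$. These are exactly the rows of the multiple-cost-row linear program (MCRLP) of Phillips and Rosen.

**THEOREM 1** (Phillips and Rosen). *If $x^*\in R$ and $v'$ minimizes $z^tv$ over $\Omega$ for every cost row $z$, then $\psi(v')=\psi^*$.*

*Proof.* By its definition, $H(v^*-v')$ equals $z^t(v^*-v')$ for some cost row $z$, and so is nonnegative. Now (1) gives $\psi^*\ge\psi(v')$. □

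For the tableau test, suppose that $v'$ is the basic solution belonging to a basis $B=(B_1,\dots,B_m)$ of $A$. Thus $A_B$ is invertible and $v_j'=0$ for $j\notin B$; degeneracy is allowed. For $j\notin B$, let $w^{(j)}=A_B^{-1}a^{(j)}$, where $a^{(j)}$ is column $j$ of $A$. The test numbers, which Phillips and Rosen denote by $g_B^{(j)}(z^{(j)})$, are

$$g_j=z_j^{(j)}-\sum_{k=1}^m w_k^{(j)}z_{B_k}^{(j)},\qquad
z_i^{(j)}=\begin{cases}c_{i1}&\text{if } i=B_k\text{ and }w_k^{(j)}>0,\\ c_{i2}&\text{otherwise.}\end{cases}$$

**THEOREM 2** (Phillips and Rosen). *If $x^*\in R$ and $g_j\ge0$ for all $j\notin B$, then the vertex $v'$ satisfies $\psi(v')=\psi^*$.*

*Proof.* For $j\notin B$, let $e^{(j)}$ be the edge direction with $1$ in position $j$, with $-w_k^{(j)}$ in position $B_k$, and with zeros elsewhere. Since $c_{i1}\ge c_{i2}$, the minimum in $H$ selects $c_{i1}$ at negative entries and $c_{i2}$ at positive ones. Hence $H(e^{(j)})=g_j$.

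Every $v\in\Omega$ satisfies $v-v'=\sum_{j\notin B}v_je^{(j)}$, because both sides lie in the null space of $A$ and have the same nonbasic entries. As a sum of minima of linear functions, $H$ is superadditive and positively homogeneous. Since each $v_j\ge0$, inequality (1) gives, for $v\in\Omega$ with $x\in R$,

$$\psi(v)-\psi(v')\ \ge\ H\Big(\sum_{j\notin B}v_je^{(j)}\Big)\ \ge\ \sum_{j\notin B}v_jH(e^{(j)})\ =\ \sum_{j\notin B}g_jv_j. \tag{2}$$

The last sum is nonnegative by hypothesis. Take $v=v^*$. □

If the bounds defining $R$ have been added to the constraints as extra rows, Theorem 2 applies equally to a basis of the enlarged system, since $v^*$ remains feasible and optimal.

## 3. Algorithm

The proof expresses the test without the vectors $z^{(j)}$. Assume that $x^*\in R$ and that $v'$ is a basic feasible solution with basis $B$ and $x'\in R$.

Procedure **TestVertex**$(R,v',B)$:

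1. Compute the slopes $c_{i1}$ and $c_{i2}$.
2. For each $j\notin B$, read $e^{(j)}$ from the tableau and set $g_j:=H(e^{(j)})$.
3. If every $g_j\ge0$, report that $v'$ solves (GP). Otherwise the test is inconclusive.

End **TestVertex**.

There are $n+p$ edge directions, each with at most $m+1$ nonzero entries. Given the tableau, the procedure therefore uses at most $3n$ evaluations of the functions $\varphi_i$ and $O(m(n+p))$ arithmetic operations.

## 4. Error Bounds

The signs of the $g_j$ were not used in deriving (2). Whatever those signs are, $\psi(v')+\sum_{j\notin B}g_jv_j$ is an affine function which equals $\psi$ at $v'$ and underestimates it at every feasible point with $x\in R$. Under the assumptions of Section 3, one further linear program therefore bounds the error of the candidate:

$$\psi(v')+\mu\ \le\ \psi^*\ \le\ \psi(v'),\qquad \mu=\min_{v\in\Omega}\sum_{j\notin B}g_jv_j. \tag{3}$$

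In particular, $\psi(v')$ is within $\varepsilon$ of $\psi^*$ whenever $\mu\ge-\varepsilon$.

## 5. Example

Phillips and Rosen (1993, Section 5) minimize $\psi=-x_1^2-4x_2^2$ subject to

$$x_1+x_2\le10,\quad x_1+5x_2\le22,\quad -3x_1+2x_2\le2,\quad x_1+4x_2\ge4,\quad x_1-2x_2\le4.$$

The vertices are $(0,1)$, $(4,0)$, $(8,2)$, $(7,3)$, and $(2,4)$. At the candidate $x'=(7,3)$, where $\psi=-85$, the nonbasic variables are the slacks $s_1$ and $s_2$ of the first two constraints. The $x$-parts of their edge directions are $(-5/4,\,1/4)$ and $(1/4,\,-1/4)$.

For $R=[0,8]\times[0,4]$, the slopes are $c_{11}=-7$, $c_{12}=-15$, $c_{21}=-12$, and $c_{22}=-28$. The values of $H$ on the two edge directions are

$$\tfrac{35}{4}-7=\tfrac74\qquad\text{and}\qquad-\tfrac{15}{4}+3=-\tfrac34.$$

Thus the test is inconclusive on this rectangle, although the original paper reports it as satisfied. The condition of Theorem 1 fails as well: the cost row $(-15,-12)$ has the value $-141$ at $(7,3)$ and the smaller value $-144$ at $(8,2)$.

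The bound (3) still applies. At the five vertices, $(7s_1-3s_2)/4$ takes the values $3,-3,-3,0,7$. Hence $\mu=-3$ and $\psi^*\ge-88$, compared with the bound $-104$ from the linear relaxation over $R$.

A smaller rectangle settles the problem. Every feasible point with $x_2\le1$ has $\psi\ge-64-4>-85$, so $x^*$ lies in $[0,8]\times[1,4]$. On this rectangle $c_{21}=-16$ and the other slopes are unchanged. The two values of $H$ become $7/4$ and $1/4$, and Theorem 2 shows that $(7,3)$ is a global minimizer.
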